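\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\DS}{\mathrm{DS}}

\title{Doubly Logarithmic Dependence on the Number of Labels\\ in Multiclass Learning, with Applications to Sample Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a concept class of Natarajan dimension $d\ge1$ over $c\ge4$ labels has DS dimension $O(d\log\log c)$. It follows that the class can be PAC learned in the realizable setting from $O((d\log\log c+\log(1/\delta))/\varepsilon)$ examples. The classical bounds, which go back to Natarajan (1989), have $\log c$ in place of $\log\log c$.

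For sample compression we obtain: (a) a scheme of size $O(d\log\log c\cdot\log m)$ for samples of size $m$, and (b) a scheme of size $2^d c\cdot\mathrm{poly}(d,\log c)$ for samples of every size, improving on $c^{O(d)}$. Using Pabbaraju's optimal refutation of the Alon-Saks-Seymour conjecture, we give classes of every dimension $d$ on which (a) is tight up to its $\log\log c$ factor for suitable $m$. We do not settle whether the dependence on $c$ in (b) can be made polylogarithmic.
\end{abstract}

\section{Introduction}

We study how much harder a multiclass problem can become as the number of labels grows while its combinatorial dimension stays fixed. Throughout, $d\ge1$ and $c\ge4$ are integers, $\mcC\subseteq[c]^{\mcX}$ is a nonempty concept class, and $\log$ is to base $2$.

\paragraph{Two dimensions.}
The \emph{Natarajan dimension} of $\mcC$ \cite{Nat89} is the largest $d$ for which there are points $x_1,\dots,x_d$ and two-element label sets $Y_1,\dots,Y_d$ such that the restriction of $\mcC$ to these points contains $Y_1\times\dots\times Y_d$.

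Two words in $[c]^D$ are \emph{$i$-neighbors} if they differ in coordinate $i$ and nowhere else. A \emph{pseudo-cube} of dimension $D$ is a nonempty set $B\subseteq[c]^D$ in which every word has an $i$-neighbor for every $i\in[D]$. The \emph{DS dimension} $\DS(\mcC)$ \cite{DS14} is the largest $D$ such that the restriction of $\mcC$ to some $D$ points contains a pseudo-cube of dimension $D$.

The DS dimension lies between $d$ and $O(d\log c)$. So does the number of examples needed to learn $\mcC$ to constant accuracy \cite{Nat89,BCHL95,HL95,DS14}. Some empirical risk minimizers really do need the factor $\log c$ \cite{DSBS15}. Moreover, Brukhim, Carmon, Dinur, Moran and Yehudayoff \cite{BCDMY22} constructed classes of Natarajan dimension $1$ with arbitrarily large DS dimension, so no learner can avoid all dependence on $c$. Their examples use enormous label sets, which leaves the rate of growth open.

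\paragraph{Question.}
In terms of $d$ and $c$, how many examples are needed to learn $\mcC$, and how many must be kept to compress a sample from it?

\medskip
For compression, Pabbaraju \cite{Pab26} recently proved a lower bound of $\Omega(\sqrt{\log c})$, already for $d=1$. This might suggest that learning also costs some power of $\log c$. We show that it does not.

\subsection{A Doubly Logarithmic Bound}

\begin{restatable}[DS vs.\ Natarajan Dimension]{theorem}{Main}
\label{thm:main}
If $\mcC\subseteq[c]^{\mcX}$ has Natarajan dimension at most $d$, then
\[
\DS(\mcC)\le 10d+3d\log\log c .
\]
\end{restatable}

Thus a ratio of $K$ between the two dimensions requires doubly exponentially many labels in $K$. To our knowledge, $O(d\log c)$ was the best earlier bound for general $d$. The closest result we know is in commutative algebra and corresponds to $d=1$: Constantinescu, Kahle and Varbaro \cite{CKV19} proved doubly exponential lower bounds on the size of flag complexes that have top-dimensional homology and no induced $4$-cycle.

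The linear dependence on $d$ is optimal. We do not know whether $\log\log c$ is.

\subsection{Application: PAC Learning}

\begin{restatable}[Sample Complexity]{corollary}{PAC}
\label{cor:pac}
If $\mcC\subseteq[c]^{\mcX}$ has Natarajan dimension at most $d$, then in the realizable setting an improper learner achieves error $\varepsilon$ with probability $1-\delta$ from
\[
O\!\left(\frac{d\log\log c+\log(1/\delta)}{\varepsilon}\right)
\]
examples.
\end{restatable}

We make the usual measurability assumptions and no claim about running time. The passage from Theorem~\ref{thm:main} to the corollary uses known tools \cite{HMMS26,Pab26a,ACSZ23}. The bound is within a factor $\log\log c$ of the standard lower bound $\Omega((d+\log(1/\delta))/\varepsilon)$.

\subsection{Application: Compressing Samples of a Given Size}

A sample is \emph{realizable} if some concept in $\mcC$ agrees with all its labels. A \emph{sample compression scheme} consists of two maps. The compressor sends a realizable sample $S$ to a sequence of examples from $S$, with repetitions allowed. The reconstructor sends that sequence to a function $\mcX\to[c]$, which must agree with all of $S$. The \emph{size} is the maximum length of the sequence.\footnote{If the compressor must output a subsequence of $S$, then a scheme of size $k$ in our sense needs $O(k\log k)$ bits of side information to record order and repetitions.}

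Boosting gives schemes of size $O(d\log c\cdot\log m)$ for samples of size $m$ \cite{Fre95,DMY16}. We improve the dependence on $c$ exponentially.

\begin{restatable}[Compression with a Logarithmic Factor]{theorem}{LogCompression}
\label{thm:log}
If $\mcC\subseteq[c]^{\mcX}$ has Natarajan dimension at most $d$, then for every $m\ge2$ it has a compression scheme of size $O(d\log\log c\cdot\log m)$ for samples of size at most $m$.
\end{restatable}

The factors $d$ and $\log m$ are needed together. The case $d=1$ of the next theorem is due to Pabbaraju \cite{Pab26}, and we extend it by a direct product argument.

\begin{restatable}[Lower Bound in Every Dimension]{theorem}{Lower}
\label{thm:lower}
For infinitely many $n$ and every $d\le2^n$, there is a class of Natarajan dimension at most $d$ over $2^{\Theta(n^2)}$ labels, and a sample size $m=2^{O(n)}$, such that every compression scheme for samples of size at most $m$ has size $\Omega(dn)$.
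\end{restatable}

For these parameters, Theorem~\ref{thm:log} gives size $O(dn\log n)$ for every class.

\subsection{Compression Independent of the Sample Size}

Pabbaraju \cite{Pab24} asked how the size of a scheme must depend on $c$ when it may not depend on $m$. The known upper bound for general $d$ is $c^{O(d)}$, by the method of Moran and Yehudayoff \cite{MY16,DMY16}. Theorem~\ref{thm:lower} gives the lower bound $\Omega(d\sqrt{\log c})$ in its range of parameters. By a separate argument, we remove $d$ from the exponent of $c$.

\begin{restatable}[Near-linear Dependence on the Labels]{theorem}{Bounded}
\label{thm:bounded}
If $\mcC\subseteq[c]^{\mcX}$ has Natarajan dimension at most $d$, then it has a compression scheme for samples of all sizes, of size
\[
O\!\left(2^d\,c\cdot d\log c\cdot(d+\log c)^2\right).
\]
\end{restatable}

This falls short of a full answer to that question. We have not been able to prove a bound polylogarithmic in $c$ for every fixed $d$. Remark~\ref{rem:limit} explains why our argument stops at linear.

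\section{Overview of Techniques}

We describe the ideas here and give the proofs in Sections~\ref{sec:main}--\ref{sec:bounded}.

\paragraph{Slicing pseudo-cubes.}
A pseudo-cube of dimension $D$ has at least $2^D$ words. If its Natarajan dimension is $d$, the multiclass Sauer lemma bounds its size by roughly $c^{2d}$. Comparing the two gives the classical estimate $D=O(d\log c)$.

We use the Sauer lemma in the other direction. A set $B$ of Natarajan dimension $d$ must use about $|B|^{\Omega(1/d)}$ labels in some coordinate, so one of these labels is rare. Fixing the coordinate to that label leaves a pseudo-cube of dimension $D-1$ and size $|B|^{1-\Omega(1/d)}$. Every $O(d)$ steps therefore replace the size by its square root, and the process ends within $O(d\log\log c)$ steps.

Choosing a rare label is the usual greedy way of building a teaching set. The gain comes from applying the Sauer lemma again at every step, to the labels that are still in use.

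\paragraph{From dimension to compression.}
A bound on the DS dimension gives a one-inclusion learner with constant error from $O(d\log\log c)$ examples. By the minimax theorem, a majority of $O(\log m)$ of its outputs is correct on an entire sample. For the lower bound, a compression scheme colors the Alon-Saks-Seymour graph of \cite{Pab26}. We pass to the fractional chromatic number so that the bound multiplies over $d$ independent copies.

\paragraph{Splitting errors by label.}
The scheme of Moran and Yehudayoff votes among a number of concepts proportional to a dual VC dimension. In our setting, this is the VC dimension of the sets $W_x$ of concepts that are wrong at $x$. We split $W_x$ according to which wrong label a concept uses.

Comparing one wrong label with the correct one defines a \emph{partial} function on concepts, and these partial functions have VC dimension less than $2^{d+1}$. They can be completed to quasipolynomially many total functions \cite{AHHM22}. A completion can only add concepts that are wrong at $x$ anyway. Hence $W_x$ is exactly a union of $c-1$ sets from a small family, which bounds the dual dimension by about $2^dc$.

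\section{DS Dimension versus Natarajan Dimension}
\label{sec:main}

The only outside result needed here is the multiclass Sauer lemma.

\begin{fact}[\cite{Nat89,HL95}]
\label{fact:sauer}
Let $H$ be a set of words of length $n\ge d$ with Natarajan dimension at most $d$. If at most $\ell$ labels occur in each coordinate, then
\[
|H|\le\sum_{i=0}^{d}\binom ni\binom{\ell}{2}^{i}\le\left(\frac{en}{d}\right)^{d}\ell^{2d}.
\]
\end{fact}

The labels may be different in different coordinates, since we can rename them in each coordinate separately.

Let $B\subseteq[c]^D$ with $D\ge1$, and let $y$ be a label that occurs in coordinate $i$. The corresponding \emph{slice} of $B$ is obtained by keeping the words with $y$ in coordinate $i$ and then deleting that coordinate.

\begin{lemma}[Slices]
\label{lem:slice}
Let $B$ be a pseudo-cube of dimension $D\ge1$. Every slice of $B$ is a pseudo-cube of dimension $D-1$ whose Natarajan dimension is at most that of $B$. Moreover, $|B|\ge2^D$.
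\end{lemma}

\begin{proof}
Consider the slice given by $i$ and $y$. It is nonempty. If a word of $B$ has $y$ in coordinate $i$, then so does each of its $j$-neighbors for $j\ne i$. Hence the slice is a pseudo-cube. Neither taking a subset nor deleting a coordinate increases the Natarajan dimension.

At least two labels occur in the first coordinate of $B$, because every word has a $1$-neighbor. The two corresponding slices come from disjoint subsets of $B$. So $|B|\ge2^D$ by induction, starting from the single empty word in dimension $0$.
\end{proof}

\begin{lemma}[A Thin Slice]
\label{lem:thin}
Let $B\subseteq[c]^D$ be a pseudo-cube of dimension $D\ge10d$ and Natarajan dimension at most $d$. Then:
\begin{enumerate}
\item[(a)] $\log|B|\le4d\log c$.
\item[(b)] Some slice $B'$ of $B$ satisfies $\log|B'|\le\left(1-\frac1{4d}\right)\log|B|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell\le c$ be the largest number of labels that occur in one coordinate of $B$. For real $z\ge10$ we have $ez\le2^{z/2}$. Taking $z=D/d$ and using Lemma~\ref{lem:slice},
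\[
\left(\frac{eD}{d}\right)^{d}\le2^{D/2}\le|B|^{1/2}.
\]
Fact~\ref{fact:sauer} now gives $|B|\le|B|^{1/2}\ell^{2d}$, that is,
\[
\ell\ge|B|^{1/(4d)}.
\]
Since $\ell\le c$, this proves (a). For (b), take a coordinate in which $\ell$ labels occur and slice at the least frequent of them. The slice has at most $|B|/\ell\le|B|^{1-1/(4d)}$ words.
\end{proof}

\Main*

\begin{proof}
Suppose that a restriction of $\mcC$ contains a pseudo-cube $B_D$ of dimension $D$. We may assume $D>10d$. The Natarajan dimension of $B_D$ is at most $d$.

Apply Lemma~\ref{lem:thin}(b) repeatedly to obtain pseudo-cubes $B_{D-1},\dots,B_{10d}$, where $B_j$ has dimension $j$. By Lemma~\ref{lem:slice}, each has Natarajan dimension at most $d$, so every application is valid. We bound the size of $B_{10d}$ from below by Lemma~\ref{lem:slice}, and the size of $B_D$ from above by Lemma~\ref{lem:thin}(a):
\[
10d\le\log|B_{10d}|\le\left(1-\frac1{4d}\right)^{D-10d}\log|B_D|
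\le\exp\!\left(-\frac{D-10d}{4d}\right)\cdot4d\log c.
\]
Rearranging gives $D-10d\le4d\ln(\log c)\le3d\log\log c$.
\end{proof}

\section{Learning and Compressing Samples of a Given Size}
\label{sec:learning}

Throughout this section we write $D=\lceil10d+3d\log\log c\rceil$. Then $\DS(\mcC)\le D$ and $D=O(d\log\log c)$.

\subsection{The One-inclusion Learner}

The material in this subsection is known, and we include the short proofs for completeness. The learner goes back to \cite{HLW94,RBR09,DS14}. The density bound is due to Pabbaraju \cite{Pab26a}, building on the algebraic argument of Hanneke, Meng, Moran and Shaeiri \cite{HMMS26}.

For $H\subseteq[c]^n$, let $H_{-i}$ be the set obtained by deleting coordinate $i$ from every word.

\begin{lemma}[Density]
\label{lem:density}
If $H\subseteq[c]^n$ has DS dimension at most $D$, then
\[
\sum_{i=1}^n\bigl(|H|-|H_{-i}|\bigr)\le D|H|.
\]
\end{lemma}

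\begin{proof}
Let $I\subseteq[n]$ with $|I|>D$, and let $H_I$ be the restriction of $H$ to $I$. No nonempty subset of $H_I$ is a pseudo-cube. We can therefore list $H_I$ as $u_1,u_2,\dots$ and choose $i_k\in I$ so that $u_k$ has no $i_k$-neighbor later in the list.

Let $\phi_k$ be the indicator of agreeing with $u_k$ on $I\setminus\{i_k\}$. It equals $1$ at $u_k$ and $0$ at all later words, so the $\phi_k$ span the real functions on $H_I$. Thus every function on $H$ that depends only on $I$ is a linear combination of functions that depend on fewer coordinates.

Iterating, we see that $\mathbb R^H$ has a basis $f_1,\dots,f_{|H|}$ in which each $f_j$ depends only on a set $I_j$ of at most $D$ coordinates. The $f_j$ with $i\notin I_j$ are linearly independent functions on $H_{-i}$, so there are at most $|H_{-i}|$ of them. Hence $i$ lies in at least $|H|-|H_{-i}|$ of the sets $I_j$. Summing over $i$ finishes the proof.
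\end{proof}

\begin{lemma}[Leave-one-out Bound]
\label{lem:loo}
There is a deterministic learner $A$, whose output does not depend on the order of its input, with the following property. In every realizable sequence of examples, at most $2D$ examples are misclassified when $A$ is trained on all the others.
\end{lemma}

\begin{proof}
Fix a finite set $X\subseteq\mcX$ and let $H$ be the restriction of $\mcC$ to $X$. A \emph{line} in direction $i$ is a maximal set of words that agree outside coordinate $i$.

Let $H'\subseteq H$ be nonempty. A line of $H'$ with $s\ge2$ words contributes $s-1\ge s/2$ to the sum in Lemma~\ref{lem:density}. So some word of $H'$ lies on at most $2D$ such lines. Starting from $H$, repeatedly remove a word with this property. Define the \emph{head} of each line of $H$ to be its last removed word. Then every word is the head of all but at most $2D$ of the lines through it. Fix such a choice of heads for every finite $X$.

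Given a realizable training sequence and a test point $x$, the learner returns the known label if $x$ has appeared. Otherwise, let $X$ consist of $x$ and the training points. The training labels specify a line in direction $x$, and the learner returns the label that its head gives to $x$.

When one example is left out of a fixed realizable sequence, the set $X$ is always the same. A mistake occurs only if the true word is not the head of the corresponding line. This happens at most $2D$ times.
\end{proof}

\PAC*

\begin{proof}
We use a result of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ23}. Suppose that an order-independent learner makes at most $M$ leave-one-out mistakes on every realizable sequence. Then, given $n$ independent realizable examples, a plurality vote of its outputs on suitable prefixes has error $O((M+\log(1/\delta))/n)$ with probability at least $1-\delta$. By Lemma~\ref{lem:loo}, we may take $M=2D$.
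\end{proof}

\subsection{The Compression Scheme}

\LogCompression*

\begin{proof}
Let $S$ be a nonempty realizable sample of size at most $m$, and let $s=8D$. Fix a distribution on $S$, and draw $s+1$ independent examples from it. By exchangeability and Lemma~\ref{lem:loo}, the learner trained on the first $s$ errs on the last with probability at most $2D/(s+1)\le1/4$. Hence, for every distribution on $S$, there is a sequence $T\in S^s$ such that $A(T)$ has error at most $1/4$.

By the minimax theorem, there is a distribution $\pi$ on $S^s$ such that
\[
\Pr_{T\sim\pi}\bigl[A(T)(x)\ne y\bigr]\le\frac14\qquad\text{for every }(x,y)\in S.
\]
Draw $T_1,\dots,T_k$ independently from $\pi$, where $k=\lceil8\ln m\rceil+1$. By Hoeffding's inequality, a given example is misclassified by at least half of the $A(T_j)$ with probability at most $e^{-k/8}<1/m$. So for some choice of $T_1,\dots,T_k$, the correct label has a strict majority at every example.

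The compressor outputs the concatenation of these sequences. The reconstructor cuts it into blocks of length $s$, runs $A$ on each block, and takes the plurality vote. The size is $sk=O(d\log\log c\cdot\log m)$.
\end{proof}

\section{The Lower Bound}
\label{sec:lower}

We use the optimal refutation of the Alon-Saks-Seymour conjecture as a black box.

\begin{fact}[\cite{Pab26}]
\label{fact:ass}
For infinitely many $n$, some graph on $2^{\Theta(n^2)}$ vertices has chromatic number $2^{\Omega(n^2)}$, although its edges can be partitioned into $2^{O(n)}$ bicliques.
\end{fact}

\Lower*

\begin{proof}
Let $G=(V,E)$ be the graph in Fact~\ref{fact:ass}, and let $\mcQ$ be its biclique partition. We assume $0,1\notin V$.

\paragraph{A distribution on vertices.}
The fractional chromatic number of $G$ is at least $\chi(G)/(1+\ln|V|)$ \cite{Lov75}. By linear programming duality, for large $n$ there is a distribution $\nu$ on $V$ that gives every independent set mass at most $2^{-\gamma n^2}$, where $\gamma>0$ is an absolute constant.

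\paragraph{The class.}
We take $d$ independent copies of the class used in \cite{AHHM22,Pab24,Pab26}. The domain is $[d]\times\mcQ$ and the label set is $\{0,1\}\cup V$. For $v=(v_1,\dots,v_d)\in V^d$ and a biclique $Q$ with sides $L$ and $R$, put
\[
h_v(t,Q)=\begin{cases}0&\text{if }v_t\in L,\\ 1&\text{if }v_t\in R,\\ v_t&\text{otherwise.}\end{cases}
\]

Suppose that two distinct points $(t,Q)$ and $(t,Q')$ are shattered in the sense of Natarajan. A label from $V$ at either point determines $v_t$, and hence the label at the other point. So both label pairs must be $\{0,1\}$. The patterns $(0,0)$ and $(1,1)$ then give an edge that lies in both $Q$ and $Q'$, which is impossible. Thus a shattered set has at most one point in each copy, and the Natarajan dimension is at most $d$.

\paragraph{Counting.}
Let $S_v$ consist of all points at which $h_v$ is $0$ or $1$, with these labels. Its size is at most $m:=d|\mcQ|=2^{O(n)}$.

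If $S_v$ and $S_{v'}$ have the same compression, then one function agrees with both samples. In that case $v_t$ and $v'_t$ are nonadjacent for every $t$, since otherwise they would lie on opposite sides of a biclique. So the tuples with a given compression lie in a product of $d$ independent sets, which has $\nu^d$-mass at most $2^{-\gamma dn^2}$.

A scheme of size $k$ produces at most $(2m+1)^k=2^{O(kn)}$ different sequences on the samples $S_v$. Hence $2^{O(kn)}\ge2^{\gamma dn^2}$, and $k=\Omega(dn)$.
\end{proof}

The same count applies if the scheme may also use $O(kn)$ bits of side information.

\section{Compression Independent of the Sample Size}
\label{sec:bounded}

A family of partial functions $[k]\to\{0,1,*\}$ \emph{shatters} a set if every $\{0,1\}$-pattern on that set is realized by some member. Its VC dimension is the largest size of a shattered set. A set $Z\subseteq[k]$ \emph{completes} a partial function $p$ if $Z$ contains $p^{-1}(1)$ and is disjoint from $p^{-1}(0)$.

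\begin{fact}[\cite{AHHM22}]
\label{fact:complete}
Let $k\ge2$ and $r\ge1$. For every family of partial functions on $[k]$ with VC dimension at most $r$, there is a family of $2^{O(r\log^2k)}$ subsets of $[k]$ that contains a completion of each of them.
\end{fact}

Fix a concept $h^*\in\mcC$. For $x\in\mcX$, let
\[
W_x=\{h\in\mcC:h(x)\ne h^*(x)\}.
\]

\begin{lemma}[Dual Dimension]
\label{lem:dual}
If $\mcC$ has Natarajan dimension at most $d$, then the set system $\{W_x:x\in\mcX\}$ on $\mcC$ has VC dimension $O(2^dc\,(d+\log c)^2)$.
\end{lemma}

\begin{proof}
Suppose that it shatters $h_1,\dots,h_k$, where $k\ge2$. For each point $x$ and each label $y\ne h^*(x)$, define a partial function on $[k]$ by
\[
p_{x,y}(j)=\begin{cases}1&\text{if }h_j(x)=y,\\ 0&\text{if }h_j(x)=h^*(x),\\ *&\text{otherwise.}\end{cases}
\]

We claim that this family has VC dimension less than $2^{d+1}$. If not, index a shattered set by the vectors $b\in\{0,1\}^{d+1}$. For each $i\in[d+1]$, choose $(x_i,y_i)$ so that $p_{x_i,y_i}(b)=b_i$ for all $b$. The zero set of $p_{x,y}$ depends only on $x$, so the points $x_i$ are distinct. The concepts in the shattered set then realize all of $\prod_i\{h^*(x_i),y_i\}$. This contradicts the bound on the Natarajan dimension.

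By Fact~\ref{fact:complete}, we can choose completions $Z_{x,y}$ of the $p_{x,y}$ from a family of $2^{O(2^d\log^2k)}$ sets. For every $x$,
\[
\{j\in[k]:h_j\in W_x\}=\bigcup_{y\ne h^*(x)}Z_{x,y}.
\]
Indeed, if $h_j(x)=y\ne h^*(x)$, then $j\in Z_{x,y}$. If $h_j(x)=h^*(x)$, then $j$ lies in none of the $Z_{x,y}$.

The left side takes all $2^k$ values as $x$ varies. The right side is a union of $c-1$ members of our family. Therefore $k=O(2^dc\log^2k)$, which gives the stated bound.
\end{proof}

\Bounded*

\begin{proof}
We run the argument of Moran and Yehudayoff \cite{MY16} with Lemma~\ref{lem:dual}. For each realizable sequence $T$, fix in advance a concept $h_T\in\mcC$ consistent with it. Let $S$ be a nonempty sample labeled by $h^*\in\mcC$.

By Fact~\ref{fact:sauer}, the error sets $\{x:h(x)\ne h^*(x)\}$, for $h\in\mcC$, have at most $(en/d)^dc^{2d}$ traces on any $n\ge d$ points. Their VC dimension is therefore $O(d\log c)$. By the $\varepsilon$-net theorem \cite{HW87}, there is $s=O(d\log c)$ with the following property: for every distribution on $S$, some $T\in S^s$ makes the error of $h_T$ at most $1/4$.

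The minimax theorem gives a distribution $\pi$ on $S^s$ such that $\Pr_{T\sim\pi}[h_T\in W_x]\le1/4$ for every point $x$ of $S$.

For a set system of VC dimension at most $r$, with $r\ge1$, every finitely supported distribution has a $1/8$-approximation consisting of $O(r)$ elements of its support \cite{VC71}. We apply this to the sets $W_x$ and the distribution of $h_T$. By Lemma~\ref{lem:dual}, we obtain $T_1,\dots,T_k\in S^s$ with
\[
k=O\!\left(2^dc\,(d+\log c)^2\right),
\]
such that at most $3k/8$ of the concepts $h_{T_j}$ are wrong at any point of $S$.

The compressor concatenates $T_1,\dots,T_k$. The reconstructor recovers the blocks of length $s$ and takes the plurality vote of the $h_{T_j}$. This vote agrees with $S$, and the size is $sk$.
\end{proof}

\begin{remark}[Limit of the Method]
\label{rem:limit}
The factor $c$ in Lemma~\ref{lem:dual} is necessary, even for $d=1$. Let the domain consist of all subsets $x\subseteq[c-1]$, and use the labels $0,\dots,c-1$. Let $h^*\equiv0$. For $j\in[c-1]$, put $h_j(x)=j$ if $j\in x$ and $h_j(x)=0$ otherwise. Each nonzero label is used by only one concept, so the Natarajan dimension is $1$. Yet the sets $W_x$ shatter $h_1,\dots,h_{c-1}$.

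This class is easy to compress, so it gives no lower bound for compression itself. It shows that a bound sublinear in $c$ cannot come from improving Lemma~\ref{lem:dual}.
\end{remark}

\end{document}
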